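\documentclass[letterpaper,10pt,conference]{ieeeconf}

\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\usepackage[noadjust]{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\Ne}{\mathbb{N}}
\newcommand{\Prob}{\mathsf{P}}
\newcommand{\Unif}{\mathsf{U}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Alg}{\mathcal{A}}
\newcommand{\vz}{\mathbf{z}}

\title{\LARGE\bf The Price of Confidence for Scenario Decision-Making Algorithms: Matching Lower and Upper Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study how fast the failure probability of a Probably Approximately Correct (PAC) scenario decision algorithm must decay with the sample size $N$.
Under the two standard sufficient conditions, finite VC dimension and the existence of a compression scheme, the risk is $O(\ln N/N)$ and the failure probability is exponentially small.
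Berger and Jungers showed that these conditions are not necessary.
We show that exponential decay is not necessary either, even for scenario optimization, and we determine what replaces it.
Suppose that, under every distribution, the risk is at most $r\ln N/N$ with probability $1-\beta$, for a single value of $\beta$.
For large $r$, we construct a scenario optimization program with this guarantee whose risk can exceed $\epsilon$ with probability about $(\epsilon N)^{-\alpha}$, where $\alpha=\ln(1/\beta)/\ln r$.
We then use Friedgut's junta theorem to prove that this exponent is asymptotically the worst possible among all stable symmetric algorithms.
Both results allow $r$ to grow with $N$.
They yield a new PAC sufficient condition for these algorithms, namely a risk of $N^{-1+o(1)}$ at one confidence level, and show that the exponent $-1$ cannot be relaxed.
They also yield PAC programs whose failure probability decays arbitrarily slowly.
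\end{abstract}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{INTRODUCTION}

In many design problems, a decision has to respect a random constraint that is known only through data.
\emph{Scenario decision making}~\cite{calafiore2006,campi2008} draws $N$ independent realizations of the constraint and computes a decision that satisfies them.
The \emph{risk} of this decision is the probability that it violates a new realization.
The \emph{failure probability} of the algorithm is the probability, under the worst distribution, that the risk exceeds a given tolerance.
The algorithm is \emph{PAC} if its failure probability tends to zero for every tolerance.

Two PAC sufficient conditions are standard: finite VC dimension~\cite{alamo2009} and the existence of a compression scheme~\cite{littlestone1986,margellos2015}.
Both give a risk of order at most $\ln N/N$ and an exponentially small failure probability.
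The second feature makes confidence cheap: a failure probability of $10^{-9}$ costs only a few times more samples than one of $10^{-3}$.
Berger and Jungers~\cite{berger2025} showed that neither condition is necessary, and proposed to look for conditions that come closer to a characterization.
They paid special attention to \emph{stable} algorithms, such as scenario optimization.

We ask how much of the classical guarantee a weaker condition can retain.
To this end, we assume only a distribution-free risk bound at \emph{one} confidence level, and we determine the largest failure probability that is compatible with it.
Our first contribution is a scenario optimization program that has the classical rate $O(\ln N/N)$, but whose failure probability decays only as a small power of $N$ (Section~\ref{sec:lower}).
Hence, no condition satisfied by all PAC programs can give exponential confidence, even among programs with the classical rate.
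Our second contribution is a matching upper bound (Section~\ref{sec:upper}).
It shows that every stable symmetric algorithm amplifies its own confidence: if the risk is at most $r\ln N/N$ with probability $1-\beta$, then each further factor $r$ in the tolerance gains, asymptotically, a factor $\beta$ in the failure probability.
Table~\ref{tab:results} lists the resulting regimes, and Section~\ref{sec:applications} draws the consequences for PAC conditions.

\begin{table}
\centering
\begin{tabular}{@{}lll@{}}
\toprule
Risk at confidence $1-\beta$ & Worst failure probability & PAC \\
\midrule
$c\ln N/N$, $c<1$ & exponentially small & always \\
$c\ln N/N$, $c$ large & $N^{-(1\pm\theta)\ln(1/\beta)/\ln c}$ & always \\
$(\ln N)^{1+a}/N$, $a>0$ & $\beta^{(1\pm\theta)\ln N/(a\ln\ln N)}$ & always \\
$N^{a}\ln N/N$, $a>0$ small & $\beta^{(1\pm\theta)/a}$ & not always \\
\bottomrule
\end{tabular}
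\caption{Failure probability of stable symmetric algorithms at a fixed tolerance.
Here $\theta>0$ is arbitrary, and ``large'' and ``small'' depend on $\beta$ and $\theta$.
The first row is Proposition~\ref{prop:coupon}; the others follow from Theorems~\ref{thm:lower} and~\ref{thm:upper}.}
\label{tab:results}
\end{table}

\subsection{Connections with the Literature}

Each PAC counterexample in~\cite{berger2025} violates one of the two standard conditions and satisfies the other, so all of them have exponentially small failure probability.

Slowly decaying tails are known in two neighboring settings.
Aden-Ali et al.~\cite{adenali2023} construct one-inclusion graph learners with optimal expected risk for which Markov's inequality is tight; these learners are not stable.
Closest to our work, Calafiore~\cite[Theorem~4]{calafiore2026} shows that, if only the expected number of constraints needed to determine a scenario decision is bounded, the probability of a large risk may decay as slowly as $1/N$.
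For a stable symmetric algorithm, this cannot happen when the bound is imposed on \emph{all} distributions: the expected risk is then $O(1/N)$~\cite{gartner2001}, and Proposition~\ref{prop:coupon} gives exponential decay.
The difficulty in our lower bound is that a single stable algorithm must have a heavy tail and remain accurate under every distribution, including those tailored to it.

On the positive side, classical confidence boosting~\cite{haussler1991} runs a learner several times and validates the outputs.
This changes the algorithm, and the selected decision may violate sampled constraints.
Our upper bound concerns the unmodified algorithm.
The bounds of~\cite{garatti2025,calafiore2026} also do, but they are expressed through the size of a subsample that determines the decision, on which we make no assumption.
To our knowledge, neither of our two main theorems has appeared before.
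The tools that we borrow are credited where they are used.

\paragraph*{Notation}
We write $[n]=\{1,\ldots,n\}$, and $Z^*$ for the set of finite tuples over $Z$.
The symbols $\Pr$ and $\Ex$ refer to the randomness introduced in a proof.
A statement holds ``for large $N$'' if it holds beyond a threshold that depends neither on the distribution nor on the tolerance.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Confidence in Scenario Decision Making}

We work in the framework of~\cite{berger2025}.
Let $X$ be a set of \emph{decisions} and $Z\subseteq2^X$ a set of \emph{constraints}.
A decision $x$ \emph{violates} $z$ if $x\notin z$.
A \emph{scenario decision algorithm} is a map $\Alg:Z^*\to X$.
We assume that singletons of $Z$ are measurable and that the relation $\Alg(\vz)\notin z$ is jointly measurable.

\begin{definition}
The \emph{risk} of $x$ under a distribution $\Prob$ on $Z$ is $V_\Prob(x)=\Prob[\{z:x\notin z\}]$.
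The \emph{failure probability} of $\Alg$ is
\[
\Phi(N,\epsilon)=\sup_\Prob\;\Prob^N[\{\vz:V_\Prob(\Alg(\vz))>\epsilon\}].
\]
The algorithm is \emph{PAC} if $\Phi(N,\epsilon)\to0$ as $N\to\infty$ for every $\epsilon\in(0,1)$.
\end{definition}

\begin{definition}
An algorithm is \emph{consistent} if its output violates none of its input constraints.
It is \emph{stable} if it is consistent and appending a constraint that the output does not violate leaves the output unchanged.
It is \emph{symmetric} if permuting the input leaves the output unchanged.
\end{definition}

\begin{example}
Let $X=\Ne$, and suppose that finite intersections of constraints are nonempty.
Then $\Alg(z_1,\ldots,z_N)=\min\bigcap_iz_i$ is stable and symmetric.
We call such an algorithm a \emph{scenario program on $\Ne$}.
One instance appears in~\cite[Sec.~III-C]{berger2025}; ours will differ from it only in the choice of $Z$.
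\end{example}

The output of a stable symmetric algorithm depends only on the set $S$ of input constraints, so we may write $\Alg(S)$.
Moreover, for finite sets $S_1\subseteq S_2\subseteq S_3$,
\begin{equation}\label{eq:sandwich}
\Alg(S_1)=\Alg(S_3)\quad\Longrightarrow\quad\Alg(S_1)=\Alg(S_2),
\end{equation}
because $\Alg(S_1)$ then violates no element of $S_2$.

\subsection{Accuracy at One Confidence Level}

A \emph{growth factor} is a real function $r$ such that, for large $n$, $r(n)>1$, $r(n)$ is nondecreasing, and $\ln r(n)/\ln n$ is nonincreasing.
Constants, powers of $\ln n$, and powers of $n$ are the main examples.
For large $n\leq n'$,
\begin{equation}\label{eq:growth}
r(n)\leq r(n')\leq r(n)^{\ln n'/\ln n}.
\end{equation}

\begin{definition}
Let $r$ be a growth factor and $\beta\in(0,1)$.
An algorithm is \emph{$(r,\beta)$-accurate} if $\Phi(n,r(n)\ln n/n)\leq\beta$ for large $n$.
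We set
\[
\alpha_N=\frac{\ln(1/\beta)}{\ln r(N)},\qquad\lambda_N=\frac{\ln N}{\ln r(N)}.
\]
\end{definition}

\subsection{Compression and the Exponential Regime}

A \emph{compression scheme} of capacity $d$ selects from each input a subtuple of length at most $d$, from which a fixed reconstruction map recovers the output.
It is a \emph{compression map} if the reconstruction map is $\Alg$ itself.
If a consistent algorithm has a scheme of capacity $d$ on inputs of length $N$, a union bound over the selected positions gives~\cite{littlestone1986}
\begin{equation}\label{eq:compression}
\Phi(N,\epsilon)\leq\sum_{i=0}^d\binom Ni(1-\epsilon)^{N-i}.
\end{equation}
The next proposition shows that slow decay is impossible below the rate $\ln N/N$.
It adapts the coupon collector argument used for proper learners in~\cite{auer2007,bousquet2020}.

\begin{proposition}\label{prop:coupon}
Let $\Alg$ be stable and symmetric, and let $c,\beta\in(0,1)$.
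If $\Phi(N,c\ln N/N)\leq\beta$ for large $N$, then $\Alg$ has a compression map.
\end{proposition}

\begin{proof}
Otherwise, there are arbitrarily large finite sets $S$ such that no proper subset of $S$ has output $\Alg(S)$.
Let $m=|S|$ and $c<c'<1$, and draw $N=\lfloor c'm\ln m\rfloor$ uniform samples from $S$.
As $m\to\infty$, the sample misses an element of $S$ with probability tending to one.
By stability, the output then violates an element of $S$.
Its risk is at least $1/m$, which exceeds $c\ln N/N$ for large $m$, a contradiction.
\end{proof}

\subsection{Two Probabilistic Tools}

\begin{theorem}[Finner~\cite{finner1992}]\label{thm:finner}
Let $(\xi_i)$ be finitely many independent random variables.
For each $S$ in a finite set, let $g_S$ be a bounded positive function of $(\xi_i)_{i\in I_S}$, and let $p_S\geq0$.
If $\sum_{S:\,i\in I_S}p_S\leq1$ for every $i$, then $\Ex\prod_Sg_S^{p_S}\leq\prod_S(\Ex g_S)^{p_S}$.
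\end{theorem}

The \emph{total influence} $\mathrm{Inf}(g)$ of $g:\{0,1\}^n\to\{0,1\}$ is the sum over $i$ of the probability that flipping bit $i$ of a uniform input changes $g$.

\begin{theorem}[{Friedgut~\cite{friedgut1998}; see \cite[\S9.6]{odonnell2014}}]\label{thm:friedgut}
There is an absolute constant $C_F\geq1$ with the following property.
For every $g:\{0,1\}^n\to\{0,1\}$ and $a\in(0,1]$, some Boolean function $\tilde g$ of at most $\exp(C_F\,\mathrm{Inf}(g)/a)$ of the bits satisfies $\Pr[g\neq\tilde g]\leq a$ on a uniform input.
\end{theorem}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Exponential Confidence Is Not Necessary}
\label{sec:lower}

\begin{theorem}\label{thm:lower}
For all $\beta,\theta\in(0,1)$ there is a constant $C$ such that the following holds.
Let $r$ be a growth factor with $C\leq r(N)\leq N^{1/C}$ for large $N$.
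Then there is an $(r,\beta)$-accurate scenario program on $\Ne$ such that
\[
\Phi(N,\epsilon)\geq(\epsilon N^{1+\theta})^{-\alpha_N}
\]
for large $N$ and all $\epsilon\in[1/N,1-2/N^2]$.
\end{theorem}

The program is built from tiers of random decisions whose risks grow geometrically.
Each tier is calibrated so that $N$ distinct constraints eliminate all of it with probability about $\beta$.
A uniform sample therefore falls through $j$ tiers with probability about $\beta^j$.
A distribution tailored to the program may eliminate the first tiers on purpose.
We show that it gains essentially nothing against decisions whose risk, under that distribution, exceeds $6\ln n/n$, where $n$ is the sample size.
These decisions keep the program accurate.

\subsection{A Random List of Decisions}

Let $t=(1+\theta/8)\ln(1/\beta)$.
Since $e^{-t}<\beta$, we can fix $\gamma\in(0,\frac13)$ such that
\[
b:=e^{-t(1-\gamma)^2}\leq\beta-5\gamma.
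\]
Given a large integer $N$, let
\[
K=N^3,\quad q=\Big\lceil\frac N{\ln^2N}\Big\rceil,\quad\rho=\frac{\gamma^2r(q)}{12},\quad\eta_j=\frac{\rho^j}N,
\]
and let $L$ be the largest $j$ with $\eta_j\leq\frac12$.
By~\eqref{eq:growth}, $r(q)=r(N)^{1-o(1)}$.
We can thus choose $C\geq21$ so that, for large $N$, we have $e\leq\rho\leq N/2$ and
\begin{equation}\label{eq:rho}
t\sum_{i\geq1}(1-\gamma)^{\rho^i}\leq b,\qquad(1+\tfrac\theta8)\ln\rho\geq\ln r(N).
\end{equation}
In particular, $1\leq L\leq\ln N$.

The points of $[K]$ play the role of constraints, and a decision is represented by the set $y\subseteq[K]$ of points that it violates.
We say that $y$ \emph{avoids} $S$ if $y\cap S=\emptyset$.
For $j\in[L]$ and $y\subseteq[K]$, let $\xi_{j,y}$ be independent exponential variables with rates
\[
w_j(y)=t\,(1-\eta_j)^{-N}\,\eta_j^{|y|}(1-\eta_j)^{K-|y|}.
\]
We form a list of subsets of $[K]$ by concatenating the following tiers.
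\begin{itemize}
\item Tier $0$ consists of the $q$ residue classes modulo $q$.
\item Tier $j\in[L]$ consists of the sets $y$ with $\xi_{j,y}\leq1$, in increasing order of $\xi_{j,y}$.
\item Tier $L+1$ consists of all sets of size $K-N$.
\end{itemize}
Let $y(S)$ be the first set in the list that avoids $S$, with $y(S)=\emptyset$ if there is none.

For a fixed $S$, let $Y_j$ contain each point of $[K]\setminus S$ independently with probability $\eta_j$, and let $a_j=t(1-\eta_j)^{|S|-N}$.
For any family $\mathcal Y$ of sets, the rates $w_j(y)$ of the members that avoid $S$ sum to $a_j\Pr[Y_j\in\mathcal Y]$.
The standard properties of the minimum of independent exponential variables give the following fact.

\smallskip\noindent
$(\ast)$ \emph{With probability $\exp(-a_j\Pr[Y_j\in\mathcal Y])$, tier $j$ contains no member of $\mathcal Y$ that avoids $S$.
Given that it contains one, the first is distributed as $Y_j$ conditioned on $Y_j\in\mathcal Y$.
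Different tiers are independent.}

\subsection{Accuracy under Every Distribution}

Fix $n_0\geq3$, independent of $N$, such that $r(n)\geq21$ and $n^{-6}\leq\beta-\gamma$ for $n\geq n_0$.
Call the list \emph{safe} if, for all $n\geq n_0$ and all distributions $\Prob$ on $[K]$, the set $S$ of values of $n$ independent samples satisfies
\begin{equation}\label{eq:safe}
\Prob^n\Big[\Prob[y(S)]>\frac{r(n)\ln n}{2n}\Big]\leq\beta-\gamma.
\end{equation}

\begin{proposition}\label{prop:safe}
For large $N$, the list is safe with probability at least $1-e^{-N}$.
\end{proposition}

\begin{proof}
Fix $n\geq n_0$ and $\Prob$, and let $h=r(n)/3\geq7$.
Define the \emph{weight} of $y$ as $\|y\|=n\Prob[y]/\ln n$, so that $y$ avoids the sample with probability at most $n^{-\|y\|}$.
Call $y$ \emph{heavy} if $\|y\|>6$, and \emph{bad} if $\|y\|>h$.

\emph{Step 1: tier $0$.}
The residue classes are disjoint, so at most $n$ of them are bad.
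The probability that a bad class avoids the sample is thus at most $n^{-6}$.
If $n<q$, then $y(S)$ is a residue class, and~\eqref{eq:safe} follows.
From now on, let $n\geq q$, so that $h\geq r(q)/3=4\rho/\gamma^2$.

The \emph{winner} for $S$ is the first heavy set in tiers $1,\ldots,L+1$ that avoids $S$.
Let $F_S=1$ if the winner exists and is bad, and $F_S=0$ otherwise.
Let $\pi_S$ be the probability that the set of sampled values is $S$, and let $f=\sum_S\pi_SF_S$.
Since bad sets are heavy,
\begin{equation}\label{eq:bad}
\Prob^n[y(S)\text{ is bad}]\leq f+n^{-6}.
\end{equation}

\emph{Step 2: $\Ex f\leq b+2\gamma$.}
We first discard two events.
There are at most $n/\ln n$ points of weight above $1$, so the sample misses one of them with probability at most $1/\ln n$.
The probability, over the list and the sample, that a bad set of tier $1$ avoids the sample is at most
\[
n^{-h}\sum_yw_1(y)\leq t\,e^{2\rho}n^{-h}\leq t\,(e/n)^h.
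\]
For large $N$, these two bounds sum to at most $\gamma$.

Now fix a set $S$ that contains all points of weight above $1$.
It suffices to show that the winner is a bad set outside tier $1$ with probability at most $b+\gamma$.
We may assume $\|[K]\setminus S\|>h$, since otherwise no bad set avoids $S$.

The weight $\|Y_j\|$ is a sum of independent variables in $[0,1]$, with mean $\mu_j=\eta_j\|[K]\setminus S\|$.
Since $\eta_L>1/(2\rho)$, we have $\mu_L>2/\gamma^2\geq4/\gamma$.
Let $j_0\in[L]$ be the first index with $\mu_{j_0}\geq4/\gamma$.

Consider first a tier $j$ with $2\leq j\leq j_0$.
Then $\mu_j\leq4\rho/\gamma\leq\gamma h$.
Write $\|Y_j\|=\sum_iu_i$, where the $u_i\in[0,1]$ are independent.
Then
\begin{align*}
h\Pr[\|Y_j\|>h]&\leq\sum_i\Ex\big[u_i\mathbf 1_{\|Y_j\|>h}\big]\\
&\leq\sum_i\Ex[u_i]\Pr[\|Y_j\|-u_i>h-1]\\
&\leq\mu_j\Pr[\|Y_j\|>6].
\end{align*}
By $(\ast)$, given that the winner lies in tier $j$, it is bad with probability at most $\gamma$.
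Tiers $2,\ldots,j_0$ therefore contribute at most $\gamma$ in total.

It remains to show that the winner lies beyond tier $j_0$ with probability at most $b$.
Suppose that $a_{j_0}\geq t(1-\gamma)$.
Since $\mu_{j_0}\geq12$, Chebyshev's inequality gives $\Pr[\|Y_{j_0}\|\leq6]\leq4/\mu_{j_0}\leq\gamma$.
By $(\ast)$, the probability that no heavy set of tier $j_0$ avoids $S$ is at most $e^{-t(1-\gamma)^2}=b$.
Suppose instead that $a_{j_0}<t(1-\gamma)$.
Then $|S|>N$, so no set of tier $L+1$ avoids $S$.
Bernoulli's inequality $1-\rho^i\eta_{j_0}\leq(1-\eta_{j_0})^{\rho^i}$ gives $a_{j_0+i}\leq t(1-\gamma)^{\rho^i}$.
By $(\ast)$ and~\eqref{eq:rho}, the probability that any set beyond tier $j_0$ avoids $S$ is at most $b$.

\emph{Step 3: concentration.}
The variable $F_S$ depends only on those $\xi_{j,y}$ for which $y$ is heavy and avoids $S$.
For a heavy $y$, we have $\sum_{S:\,y\cap S=\emptyset}\pi_S\leq n^{-6}$.
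This is a weighted version of the read-$k$ setting of~\cite{gavinsky2015}.
Apply Theorem~\ref{thm:finner} with $g_S=e^{4\gamma F_S}$ and $p_S=n^6\pi_S$.
Hoeffding's lemma gives $\Ex g_S\leq\exp(4\gamma\Ex F_S+2\gamma^2)$, so
\[
\Ex\exp(4\gamma n^6f)\leq\exp\big(n^6(4\gamma\Ex f+2\gamma^2)\big).
\]
By Step~2 and Markov's inequality,
\[
\Pr[f>b+3\gamma]\leq\exp(-2\gamma^2n^6).
\]

\emph{Step 4: all distributions.}
For large $N$, we have $K\leq q^4\leq n^4$.
Call $\Prob$ a \emph{grid distribution} if its point masses are multiples of $n^{-6}$.
There are at most $(n^6+1)^K\leq\exp(7n^4\ln n)$ of them.
Hence $f\leq b+3\gamma$ for all $n\geq q$ and all grid distributions, except with probability
\[
\sum_{n\geq q}\exp(7n^4\ln n-2\gamma^2n^6)\leq e^{-N}.
\]
Any $\Prob$ is within total variation distance $Kn^{-6}\leq n^{-2}$ of a grid distribution $\Prob'$.
The laws of the two samples are then within distance $1/n$, and a set $y$ with $\Prob[y]>r(n)\ln n/(2n)$ is bad for $\Prob'$.
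By~\eqref{eq:bad}, the left side of~\eqref{eq:safe} is at most $b+3\gamma+n^{-6}+1/n\leq\beta-\gamma$.
\end{proof}

\subsection{A Heavy Tail under the Uniform Distribution}

Let $\Unif$ be uniform on $[K]$.
Let $\epsilon_j=\eta_{j+1}/2$ for $0\leq j<L$, and $\epsilon_L=1-2/N^2$.

\begin{proposition}\label{prop:tail}
For large $N$ and each $j\in\{0,\ldots,L\}$, there is a safe list with $\Unif^N[\Unif[y(S)]>\epsilon_j]\geq\frac12e^{-tj}$.
\end{proposition}

\begin{proof}
The sample has $N$ distinct values and meets every residue class with probability at least $1-1/N-qe^{-N/(2q)}=1-o(1)$.
Fix such a set $S$.
Then $a_i=t$ for all $i$, so with probability $e^{-tj}$ no set of tiers $0,\ldots,j$ avoids $S$.

Condition on this event and on the tier $i>j$ that supplies $y(S)$.
If $i=L+1$, then $y(S)=[K]\setminus S$ has mass $1-N^{-2}>\epsilon_j$.
Otherwise, by $(\ast)$, $|y(S)|$ is binomial with parameters $K-N$ and $\eta_i$.
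Since $K\eta_i\geq N^2$, Chebyshev's inequality shows that $\Unif[y(S)]>\eta_i/2\geq\epsilon_j$ with probability at least $1-16/N^2$.

The probability in the statement thus has mean at least $(1-o(1))e^{-tj}$ over the random list.
Unsafe lists contribute at most $e^{-N}$ to this mean, whereas $e^{-tj}\geq N^{-t}$.
\end{proof}

\subsection{One Program for All Sample Sizes}

We now complete the proof of Theorem~\ref{thm:lower}.
Take one list from Proposition~\ref{prop:tail} for each pair $(N,j)$ with $N$ large.
Enumerate these lists and place them on disjoint ground sets $\Omega_1,\Omega_2,\ldots$, with union $\Omega$.
Form a sequence $(y_x)_{x\in\Ne}$ of subsets of $\Omega$ as follows.
For $k=1,2,\ldots$, write down $y\cup(\Omega\setminus\Omega_k)$ for each $y$ of the $k$th list, in order, and then the set $\Omega_{>k}=\bigcup_{l>k}\Omega_l$.

Let $Z$ consist of the constraints $z_\omega=\{x\in\Ne:\omega\notin y_x\}$ for $\omega\in\Omega$.
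The sets coming from the last tiers separate the points of $\Omega$, so we may identify $Z$ with $\Omega$.
The risk of $x$ is then $\Prob[y_x]$.
If $k$ is the largest index such that the sample $S$ meets $\Omega_k$, the program selects either $\Omega_{>k}$ or $y(S)\cup(\Omega\setminus\Omega_k)$.
The latter requires $S\subseteq\Omega_k$.
In particular, the program is well defined.

\emph{Accuracy.}
Fix $\Prob$ and a large $n$, and let $\epsilon=r(n)\ln n/n<1$ and $p_k=\Prob[\Omega_k]$.
If the output is a set $\Omega_{>k}$ of mass above $\epsilon$, then the sample misses the smallest set of this form that has mass above $\epsilon$.
This has probability at most $(1-\epsilon)^n$.
An output of the second kind has risk at most $1-p_k+\Prob[y(S)\mid\Omega_k]$.
By safety, such an output occurs and has risk above $\epsilon$ with probability at most
\[
\sum_kp_k^n\big(\beta-\gamma+\mathbf 1_{p_k<1-\epsilon/2}\big)\leq\beta-\gamma+(1-\epsilon/2)^{n-1}.
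\]
The total is at most $\beta$ for large $n$.

\emph{Tail.}
Let $N$ be large and $\epsilon\in[1/N,1-2/N^2]$.
For $j=\min\{L,\lfloor\ln(2\epsilon N)/\ln\rho\rfloor\}$, we have $\epsilon_j\geq\epsilon$.
The uniform distribution on the ground set of the list $(N,j)$ gives $\Phi(N,\epsilon)\geq\frac12\beta^{(1+\theta/8)j}$.
By~\eqref{eq:rho},
\[
(1+\tfrac\theta8)j\leq(1+\tfrac\theta8)^2\,\frac{\ln(2\epsilon N)}{\ln r(N)}\leq\frac{\ln(\epsilon N)}{\ln r(N)}+\frac{\theta\lambda_N}2.
\]
Since $\lambda_N\geq C$, we have $\frac12\geq\beta^{\theta\lambda_N/2}$ if $C$ is large enough.
Hence $\Phi(N,\epsilon)\geq\beta^{\ln(\epsilon N^{1+\theta})/\ln r(N)}$, which is the bound of Theorem~\ref{thm:lower}.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Stable Symmetric Algorithms Amplify Their Own Confidence}
\label{sec:upper}

We next show that the example of Section~\ref{sec:lower} is extremal.

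\begin{theorem}\label{thm:upper}
For all $\beta,\theta\in(0,1)$ there is a constant $C$ such that the following holds.
Let $r$ be a growth factor with $C\leq r(N)\leq N^{1/C}$ for large $N$.
Then every stable symmetric $(r,\beta)$-accurate algorithm satisfies
\[
\Phi(N,\epsilon)\leq(\epsilon N^{1-\theta})^{-\alpha_N}
\]
for large $N$ and all $\epsilon\in(0,1)$.
\end{theorem}

Let the constraints arrive one by one.
A risky decision is soon violated, so it suffices to bound the probability that the decision changes in a short window around time $N$.
We apply the accuracy assumption to distributions that place atoms on the constraints already seen.
Used directly, it gains a factor $\beta$ each time the window shrinks by a factor of order $r\ln N$.
Friedgut's theorem removes the factor $\ln N$, at the cost of setting aside a few constraints at each scale.

Fix $\gamma\in(0,1)$ such that
\begin{equation}\label{eq:gamma}
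\beta+3\gamma\leq\beta^{(1+\gamma)(1-\theta/8)}.
\end{equation}
Let $\nu=2N\ln^2N$ and $D=4r(2\nu)\ln(2\nu)$, and define
\[
\delta_0=\frac{288\,C_F}{\gamma\theta\ln N},\qquad\delta_1=\frac\gamma{2D},\qquad T=r(N)^{1+\gamma}.
\]
By~\eqref{eq:growth}, $r(2\nu)=r(N)^{1+o(1)}$.
We can thus choose $C$ so that, for large $N$,
\begin{equation}\label{eq:scales}
N^{-\theta/12}\leq\delta_1\leq\delta_0/2\leq1/5,\qquad T\geq4\delta_0/\delta_1.
\end{equation}

Until Section~\ref{sec:iterate}, we fix arbitrary constraints $z_1,\ldots,z_{2N-1}$ and write $\Alg(I)$ for $\Alg(\{z_i:i\in I\})$.
A \emph{state} is a pair $(B,W)$ of disjoint subsets of $[2N-1]$ with $B\neq\emptyset$.
The thresholds on $N$ below depend neither on the constraints nor on the state.

\subsection{Changes of the Decision in a Time Window}

Given a state, assign to the elements $w\in W$ independent arrival times $\tau_w$, uniform on $[-1,1]$.
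Let $I(s)=B\cup\{w\in W:\tau_w\leq s\}$, and let $G(\delta)$ be the event that $\Alg(I(-\delta))\neq\Alg(I(\delta))$.

\begin{proposition}\label{prop:window}
For large $N$ and every state, $\Pr[G(\delta_1)]\leq\beta+2\gamma$.
\end{proposition}

\begin{proof}
Let $\mu=\ln(2/(1+\delta_1))\in[\frac12,1]$.
Give intensity $\mu$ to each index in $W$, and intensity $(\nu-\mu|W|)/|B|\geq\ln^2N-1$ to each index in $B$.
The intensities sum to $\nu$.
Let $n$ be Poisson with mean $\nu$, and draw $n$ independent indices with probabilities proportional to the intensities.
Let $\mathsf Q$ be the law of the constraint attached to one draw.

The numbers of draws of the different indices are independent Poisson variables.
Each $w\in W$ is missed with probability $e^{-\mu}=\Pr[\tau_w>-\delta_1]$, and all of $B$ is drawn with probability $1-o(1)$.
The set of drawn indices can therefore be coupled to equal $I(-\delta_1)$ with probability $1-o(1)$.

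With probability $1-o(1)$, we also have $\nu/2\leq n\leq2\nu$.
Applying accuracy to $\mathsf Q$, conditionally on $n$, shows that
\[
V_{\mathsf Q}(\Alg(I(-\delta_1)))\leq2r(2\nu)\ln(2\nu)/\nu
\]
with probability at least $1-\beta-o(1)$.
Each index in $W$ has mass at least $1/(2\nu)$, so this decision then violates $z_w$ for at most $D$ indices $w\in W$.
Given $I(-\delta_1)$, each of these arrives by time $\delta_1$ with probability at most $2\delta_1$.
If none does, $G(\delta_1)$ fails by stability.
Hence $\Pr[G(\delta_1)]\leq\beta+o(1)+2\delta_1D\leq\beta+2\gamma$.
\end{proof}

We need a relative version of this bound.
For $J\subseteq W$, let
\[
I^J(s)=B\cup\{w\in J:\tau_w\leq0\}\cup\{w\in W\setminus J:\tau_w\leq s\},
\]
and let $G^J$ be the event that $\Alg(I^J(-\delta_1))\neq\Alg(I^J(\delta_1))$.

\begin{proposition}\label{prop:junta}
For large $N$ and every state, there is $J\subseteq W$ with $|J|\leq N^{\theta/12}$ and
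\[
\Pr[G^J]\leq(\beta+3\gamma)\Pr[G(\delta_0)].
\]
\end{proposition}

\begin{proof}
Let $u(\delta)=\Pr[G(\delta)]$.
By~\eqref{eq:sandwich}, the events $G(\delta)$ increase with $\delta$.
If $u(\delta_0)=0$, take $J=\emptyset$.
Assume now that $u(\delta_0)>0$.

Call $w$ \emph{early}, \emph{middle} or \emph{late} according as $\tau_w\leq-\delta$, $-\delta<\tau_w\leq\delta$ or $\tau_w>\delta$.
These types have probabilities $(1-\delta)/2$, $\delta$ and $(1-\delta)/2$.
The indicator of $G(\delta)$ is a function $g$ of the types, and this function does not depend on $\delta$.
Let $g_w^{\rm e},g_w^{\rm m},g_w^{\rm l}$ be its values when the type of $w$ is reset to each of the three possibilities.
Call $w$ \emph{pivotal} if these values are not all equal; this event is independent of $\tau_w$.
By~\eqref{eq:sandwich}, $g_w^{\rm m}\geq\max\{g_w^{\rm e},g_w^{\rm l}\}$.
Differentiating the polynomial $u$, as in the Margulis--Russo formula~\cite[\S8.4]{odonnell2014}, gives
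\[
u'(\delta)=\sum_w\Ex\Big[g_w^{\rm m}-\frac{g_w^{\rm e}+g_w^{\rm l}}2\Big]\geq\frac12\sum_w\Pr[w\text{ pivotal}].
\]
By the mean value theorem and the continuity of $u'$, there is a dyadic rational $\delta\in(\delta_0/2,\delta_0)$ with $u'(\delta)\leq3u(\delta_0)/\delta_0$.
Fix this $\delta$.

Following~\cite{bourgain1992}, we pass to binary digits.
Almost surely, the type of $w$ is determined by a fixed finite number of digits of $(1+\tau_w)/2$.
Thus $g$ is a function of finitely many uniform bits.
Flipping the $i$th digit keeps $(1+\tau_w)/2$ in its dyadic interval of length $2^{1-i}$.
It changes $g$ only if $w$ is pivotal and this interval has one of the points $(1\pm\delta)/2$ in its interior.
The latter event has probability at most $2^{2-i}$.
Summing over $i\geq1$ and $w$,
\[
\mathrm{Inf}(g)\leq4\sum_w\Pr[w\text{ pivotal}]\leq24u(\delta_0)/\delta_0.
\]
Apply Theorem~\ref{thm:friedgut} with $a=\gamma u(\delta_0)$.
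We obtain a Boolean function $\tilde g$ of $(\tau_w)_{w\in J}$ with $\Pr[g\neq\tilde g]\leq\gamma u(\delta_0)$, where
\[
|J|\leq\exp\big(24C_F/(\gamma\delta_0)\big)=N^{\theta/12}.
\]

Since $\delta_1\leq\delta$, \eqref{eq:sandwich} gives $G^J\subseteq G(\delta)$.
Given $(\tau_w)_{w\in J}$, the event $G^J$ is the event $G(\delta_1)$ of the state $(B\cup\{w\in J:\tau_w\leq0\},W\setminus J)$.
Proposition~\ref{prop:window} therefore yields
\begin{align*}
\Pr[G^J]&\leq(\beta+2\gamma)\Pr[\tilde g=1]+\Pr[g=1,\tilde g=0]\\
&\leq(\beta+2\gamma)\Pr[g=1]+\Pr[g\neq\tilde g],
\end{align*}
which is at most $(\beta+3\gamma)u(\delta_0)$.
\end{proof}

\subsection{Shrinking the Window at a Fixed Sample Size}

The number of arrivals by time $0$ is random, whereas the theorem concerns exactly $N$ samples.
We therefore pass from times to ranks.
Consider a state with $|W|=2m$, and order $W$ uniformly at random.
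Let $I[k]$ be the union of $B$ and the first $k$ elements of $W$.
With $a=\lceil2\delta_0m\rceil$, let $H$ be the event that
\[
\Alg(I[m-a])\neq\Alg(I[m+a]).
\]

Suppose that $m\geq N^{\theta/2}/2$.
Fix a set $J$ as in Proposition~\ref{prop:junta}, depending on the state but not on the order, and let $m'=\lceil m/T\rceil$.
For large $N$, we have $m'+|J|\leq m$.
Let $W'$ consist of the last $m'$ elements outside $J$ in the first half of $W$, and the first $m'$ elements outside $J$ in the second half.
Let $B'=I[m]\setminus W'$.
We call $(B',W')$ the \emph{successor} of $(B,W)$, give $W'$ the induced order, and define $I'[\cdot]$, $a'$ and $H'$ accordingly.

By construction, $I'[m']=I[m]$.
Permuting the elements of $W'$ among their positions does not change $(B',W')$.
Hence, given the successor, the order of $W'$ is uniform.

\begin{proposition}\label{prop:zoom}
For large $N$ and every such state,
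\[
\Pr[H']\leq(\beta+3\gamma)\Pr[H]+6N^{-\theta/12}.
\]
\end{proposition}

\begin{proof}
Generate the order by arrival times.
Let $E$ be the event that no $w\in J$ has $|\tau_w|\leq m^{-1/3}$ and that, for each $s\in\{\pm\delta_0,\pm\delta_1,\pm m^{-1/3}\}$, the number of arrivals by time $s$ is within $m^{2/3}$ of $(1+s)m$.
By Hoeffding's inequality,
\[
\Pr[E^c]\leq|J|m^{-1/3}+12e^{-m^{1/3}}\leq3N^{-\theta/12}.
\]
By~\eqref{eq:scales}, $a'\leq\delta_1m/2+2$ and $\delta_1m^{1/3}\geq N^{\theta/12}/2$.
Also $|J|\leq m^{2/3}$, so for large $N$,
\begin{equation}\label{eq:ranks}
a'+|J|+m^{2/3}\leq\delta_1m.
\end{equation}

Suppose that $E$ holds.
Since $\delta_0m+m^{2/3}\leq a$,
\[
I[m-a]\subseteq I(-\delta_0)\subseteq I(\delta_0)\subseteq I[m+a].
\]
By~\eqref{eq:sandwich}, $G(\delta_0)\cap E\subseteq H$.

Next, at most $m$ elements arrive by time $-m^{-1/3}$, and at least $m$ by time $m^{-1/3}$.
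An element of $J$ is thus in the first half exactly when its arrival time is at most $0$.
The elements of $I'[m'+a']\setminus I'[m'-a']$ have ranks in $(m-a'-|J|,\,m+a'+|J|]$.
By~\eqref{eq:ranks}, all elements with such ranks arrive in $(-\delta_1,\delta_1]$.
Therefore
\[
I^J(-\delta_1)\subseteq I'[m'-a']\subseteq I'[m'+a']\subseteq I^J(\delta_1),
\]
and~\eqref{eq:sandwich} gives $H'\cap E\subseteq G^J$.
Combining the two inclusions with Proposition~\ref{prop:junta}, we get $\Pr[H']\leq(\beta+3\gamma)\Pr[H]+2\Pr[E^c]$.
\end{proof}

\subsection{Iteration over the Scales}
\label{sec:iterate}

We now complete the proof of Theorem~\ref{thm:upper}.
Fix $\Prob$ and $\epsilon$.
We may assume that $\epsilon N^{1-\theta}>1$, since the bound is trivial otherwise.
Draw $z_1,\ldots,z_{2N-1}$ independently from $\Prob$.
Let $B_0=\{1\}$ and $W_0=\{2,\ldots,2N-1\}$, and order $W_0$ uniformly at random.
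The sequence formed by $z_1$ and the other constraints in this order is again i.i.d.
Let $x$ be the output on its first $N$ terms.

Take successors $k=\lfloor\ln(\epsilon N^{1-\theta/2})/\ln T\rfloor\leq\ln N$ times, and use the subscript $i$ for the objects of the $i$th state.
This is legitimate because, for $i\leq k$,
\[
m_i\geq(N-1)/T^i\geq N^{\theta/2}/(2\epsilon).
\]
Applying Proposition~\ref{prop:zoom} at each step, conditionally on the constraints and the current state, gives
\[
\Pr[H_k]\leq(\beta+3\gamma)^k+6kN^{-\theta/12}.
\]

Condition on the first $N$ terms, and suppose that $V_\Prob(x)>\epsilon$.
The number of constraints violated by $x$ among the next $a_k$ terms is binomial, with mean at least $\epsilon a_k\geq\delta_0N^{\theta/2}$.
By Chebyshev's inequality, it exceeds $kN^{\theta/12}$ except with probability at most $N^{-\theta/12}$.
In that case, one of these violated constraints has its index outside $J_0\cup\cdots\cup J_{k-1}$.
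The second half of $W_k$ consists of the first $m_k$ indices after position $N$ that lie outside this union.
The violated index therefore belongs to $I_k[m_k+a_k]$.
Since $x=\Alg(I_k[m_k])$, consistency and~\eqref{eq:sandwich} imply $H_k$.
As $\Prob$ was arbitrary,
\begin{equation}\label{eq:final}
\Phi(N,\epsilon)\leq(\beta+3\gamma)^k+(6k+1)N^{-\theta/12}.
\end{equation}

Let $v=\ln(\epsilon N^{1-\theta})/\ln r(N)$, so that the desired bound is $\beta^v$.
We have $v+\theta\lambda_N/2\leq\lambda_N$ and $(1+\gamma)k\geq v+\theta\lambda_N/2-2$.
By~\eqref{eq:gamma},
\[
(\beta+3\gamma)^k\leq\beta^{\,v+3\theta\lambda_N/8-2}.
\]
Since $\lambda_N\geq C$, this is at most $\beta^v/2$ if $C$ is large enough.
Since $r(N)\geq C$, a large $C$ also ensures $\alpha_N\leq\theta/13$, and hence $\beta^v\geq N^{-\alpha_N}\geq N^{-\theta/13}$.
The last term of~\eqref{eq:final} is then at most $\beta^v/2$ for large $N$.
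This proves Theorem~\ref{thm:upper}.

\begin{remark}
Symmetry cannot be dropped.
As in~\cite[Sec.~IV-A]{berger2025}, let decisions be subsets of $[0,1]$, and let the constraint $a\in[0,1]$ require that the decision contain $a$.
Fix $k$, start from $\emptyset$, and read $a_1,a_2,\ldots$ in order.
Whenever $a_i$ is violated, add it to the decision if $a_1<\cdots<a_{\min\{i,k\}}$, and otherwise switch to $[0,1]$.
This algorithm is stable and satisfies $\Phi(N,\epsilon)\leq1/k!+(1-\epsilon)^{N-k}$ for $N\geq k$.
Yet, under the uniform distribution, its risk equals $1$ with probability at least $1/k!$ for every $N$.
\end{remark}

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Applications to PAC Conditions}
\label{sec:applications}

In this section, Theorems~\ref{thm:lower} and~\ref{thm:upper} are used with $\theta=\frac12$.
The first application is a PAC sufficient condition with an optimal exponent.

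\begin{corollary}\label{cor:sufficient}
Let $\beta\in(0,1)$.
(i) A stable symmetric algorithm with $\Phi(N,N^{-1+o(1)})\leq\beta$ for large $N$ is PAC.
(ii) For every $a\in(0,1)$, some scenario program on $\Ne$ satisfies $\Phi(N,N^{-1+a})\leq\beta$ for large $N$ and is not PAC.
\end{corollary}

\begin{proof}
Let $r(N)=N^c$ with $c>0$ small.
In (i), the algorithm is $(r,\beta)$-accurate for every such $c$.
Theorem~\ref{thm:upper} gives $\limsup_N\Phi(N,\epsilon)\leq\beta^{1/(2c)}$, and we let $c\to0$.
For (ii), take $c<a$.
The program of Theorem~\ref{thm:lower} has $\Phi(N,\frac12)\geq\beta^{3/(2c)}$ for large $N$.
\end{proof}

Next, a characterization of PAC programs cannot come with any common rate of decay for the failure probability.

\begin{corollary}
For every sequence $b_N\to0$, there is a PAC scenario program on $\Ne$ with $\Phi(N,\frac12)\geq b_N$ for large $N$.
\end{corollary}

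\begin{proof}
Choose a positive concave function $\varphi$ on $[0,\infty)$ that tends to infinity so slowly that $\varphi(s)=o(s)$ and $2^{-3\varphi(\ln N)/2}\geq b_N$ for large $N$.
Then $r(N)=N^{1/\varphi(\ln N)}$ is an unbounded growth factor with $r(N)=N^{o(1)}$.
Theorem~\ref{thm:lower} with $\beta=\frac12$ gives a program with $\Phi(N,\frac12)\geq2^{-3\varphi(\ln N)/2}$.
It is PAC by Corollary~\ref{cor:sufficient}(i).
\end{proof}

Finally, \cite[Sec.~III]{berger2025} asks whether a stable PAC algorithm can lack a compression scheme.
As a by-product of the heavy tail, it may be impossible to drop even one constraint.

\begin{corollary}
For every $a\in(0,1)$, there are a constant $c$ and a PAC scenario program on $\Ne$ such that, for large $N$,
\[
\Phi(N,c\ln N/N)\leq\tfrac12,\qquad\Phi(N,1-2/N^2)\geq N^{-a}.
\]
For large $N$, this program has no compression scheme of capacity $N-1$ on inputs of length $N$.
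\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:lower} with $\beta=\frac12$ and a constant $r=c\geq C$ so large that $3\alpha_N/2\leq a$.
The program is PAC by Corollary~\ref{cor:sufficient}(i).
With a scheme of capacity $N-1$, \eqref{eq:compression} would give $\Phi(N,1-2/N^2)\leq(1+2/N^2)^N-1=O(1/N)$, a contradiction.
\end{proof}

For instance, take $a=\frac1{10}$.
The program reaches tolerance $\epsilon$ at confidence $\frac12$ with $O(\epsilon^{-1}\ln(1/\epsilon))$ samples, as under the standard conditions.
Yet, for small $\delta$, it needs at least $\delta^{-10}$ samples to keep its failure probability below $\delta$ at tolerance $\frac12$.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\section{Conclusions}

Stability and the PAC property do not make confidence cheap.
For stable symmetric algorithms, a distribution-free risk bound $c\ln N/N$ at one confidence level forces exponential confidence when $c<1$.
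For large $c$, it forces a power law and nothing better, and we have determined the exponent asymptotically.
The same law governs slower rates, up to the point where the PAC property itself is lost.

Two questions remain open.
Our lower bound requires a large constant $c$, so we have located the end of the exponential regime only up to a constant factor.
Our program is also obtained by a probabilistic argument, and an explicit example would show which structural features cause heavy tails.

%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%%
\end{document}
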